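# What Conditional Products Generate: A Classification for Regular Positive Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider probability distributions with strictly positive densities, all of whose variables have one fixed marginal law. We ask which families of them are closed under relabelling, projection, conditional product, and positive limits in total variation. We determine all such families that are generated by *regular* distributions. Regularity is an $L^p$ condition, $p>2$, on the density of each variable given the others.

Such a family is defined by constraints of just four kinds: a sufficient statistic, a splitting into independent factors, normality of one factor, and invariance under a compact group. It contains every positive distribution that meets its constraints. On a finite sample space regularity is automatic, and there are only finitely many closed families with a given marginal. In general, a single regular distribution with no reduction, splitting or symmetry generates all positive distributions with its marginal.

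**Key words:** Conditional product, Copula, Galois correspondence, Invariant normal model, Projection, Sufficiency.

## 1 MOTIVATION

Dawid and Studený (1999) derived conditional independence from two operations, projection and conditional product, and began a search for the frameworks that support them. Probability measures on standard Borel spaces do. So do some much smaller families, such as the normal distributions or the distributions invariant under a group.

Which families of distributions are frameworks in their own right? Put differently, what can be built from given distributions by gluing along common margins and discarding variables? We answer this for positive distributions with a common marginal, allowing limits in total variation and assuming that the starting distributions are regular (Theorem 2.1). Apart from normality, the only obstructions are sufficiency, independence of factors, and symmetry.

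The operation itself is well understood. It is the Markov combination of Dawid and Lauritzen (1993), it was abstracted by Flori and Fritz (2016) and Fritz (2020), and Bloch and Fritz (2026) characterize it by naturality. Its iteration underlies the copy lemma (Zhang and Yeung 1998) and self-adhesivity (Boege, Bolt and Studený 2024). Closure of particular families has been studied for Markov products of copulas (Darsow, Nguyen and Olsen 1992) and for conditioning (Faul, Ginsbourger and Spycher 2024). We know of no earlier classification of the closed families, even for binary variables.

The closest precedents concern other operations. Krasner (1938) matched closed classes of relations with permutation groups, and Schrijver (2008) matched closed classes of tensors with compact groups. Bulatov *et al.* (2013) study closure under unrestricted multiplication and summation. In all these settings arbitrary objects may be multiplied, whereas a conditional product requires exactly equal margins and never changes them. The special position of the normal law recalls the universality theorem of Lloyd and Braunstein (1999) in quantum optics.

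The proof has three stages. Many weak copies of a variable act as an observation in Gaussian noise, and the functions observable in this way form linear spaces (§3). Conditional covariances act on these spaces, and the algebra they generate reveals the factors and the group (§4). A slow rotation then produces every distribution that is not excluded (§5).

## 2 SYSTEMS AND SCHEMES

### 2.1 AXIOMS FOR A SYSTEM

Fix a standard Borel probability space $(\mathbf X,\mu)$. A *distribution* is a probability measure on some $\mathbf X^n$ whose one-dimensional marginals all equal $\mu$. It is *positive* if it is equivalent to $\mu^n$. Densities are taken with respect to $\mu^n$.

If laws $P$ of $(A,C)$ and $Q$ of $(C,B)$ agree on $C$, their *conditional product* $P\otimes Q$ is the law with these projections under which $A\perp\!\!\!\perp B\mid C$. The tuple $C$ may be empty.

A *system* is a set $\Upsilon$ of positive distributions, containing $\mu$, with these properties:

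**K1** $\Upsilon$ is closed under projection and under permutation of the variables.

**K2** $\Upsilon$ is closed under conditional products of compatible members.

**K3** Every positive total variation limit of members of $\Upsilon$ lies in $\Upsilon$.

The system *generated* by a set of positive distributions is the smallest one containing it.

A positive law of $(X,A)$, with $X$ a single variable, is *regular at $X$* if its density with respect to $\mu\times P_A$ lies in $L^p(\mu\times P_A)$ for some $p>2$. It is *regular* if it is regular at each variable. Examples are all positive distributions on a finite space, all densities bounded away from $0$ and $\infty$, and nonsingular normal distributions.

### 2.2 SCHEMES

A *scheme* consists of a statistic
$$\xi=(\Gamma,(B_j)_{j\in J}):\mathbf X\to E=E_0\times\prod_{j\in J}E_j$$
and a compact group $G$ acting continuously on $E$. Here $J$ is countable, $E_0$ is a countable product of Euclidean spaces, and the $E_j$ are Polish. Each $g\in G$ acts linearly on $E_0$ and carries each $E_j$ onto some $E_{gj}$.

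Let $\Upsilon(\xi,G)$ consist of the positive laws of tuples $(X_1,\dots,X_n)$ satisfying:

**S1** The density is a function of $(\xi(x_a))_{a\le n}$.

**S2** The vector $(\Gamma(X_a))_a$ is centred Gaussian. It and the vectors $(B_j(X_a))_a$, $j\in J$, are mutually independent.

**S3** $(g\xi(X_a))_a$ has the same law as $(\xi(X_a))_a$ for every $g\in G$.

It is part of the definition of a scheme that $\mu$ itself satisfies S2 and S3.

**Observation 2.1** $\Upsilon(\xi,G)$ *is a system.*

**Proof:** S1–S3 pass to projections and to total variation limits. S1 passes to conditional products, and under S1 these may be computed from the laws of the $\xi(X_a)$. They are then formed factor by factor, preserve normality, and commute with the action of $G$. □

If $J$ is empty, we obtain invariant normal models in the sense of Andersson (1975). The permutation of factors also matters. On $\mathbf X=\mathbf B\times\mathbf B$, the laws under which the two coordinates form independent, identically distributed vectors make up a system, with $G$ exchanging the coordinates.

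### 2.3 THE CLASSIFICATION

**Theorem 2.1** *Every system generated by regular distributions equals $\Upsilon(\xi,G)$ for some scheme.*

Together with Observation 2.1, this gives a Galois correspondence.

**Consequence 2.1** *Let $\mathcal P$ be a set of regular distributions. A positive distribution lies in the system generated by $\mathcal P$ if and only if it satisfies S1–S3 for every scheme for which all members of $\mathcal P$ do.*

**Consequence 2.2** *If $\mathbf X$ is finite, every system has the form $\Upsilon(\xi,G)$ with $\Gamma=0$, and there are only finitely many systems.*

**Proof:** Every positive distribution is regular, and a finite-valued centred Gaussian vector is zero. The system depends only on the partitions induced by the $B_j$ and on the permutations that $G$ induces on the range of $\xi$. □

For binary variables the complete list is: the product measures; all positive distributions; and, if $\mu$ is uniform, those invariant under flipping all the variables at once.

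**Consequence 2.3** *A regular distribution $P$ generates all positive distributions unless one of the following holds, modulo null sets:*

*(a) its density factors through a non-injective statistic, applied to every variable;*

*(b) $(\mathbf X,\mu)$ is a product of two non-trivial spaces, and $P$ is a product accordingly;*

*(c) $P$ is invariant under a non-trivial automorphism of $(\mathbf X,\mu)$, applied to every variable.*

**Proof:** If (a) fails, $\xi$ identifies $\mathbf X$ with $E$ modulo null sets. Reversing the sign of $\Gamma$ preserves $P$. So if (c) also fails, then $\Gamma=0$ and $G$ acts trivially. If (b) fails too, at most one $B_j$ is non-constant. Then S1–S3 impose nothing. □

For example, take the copula density $1+\theta\varphi(u)\varphi(v)$, with $\varphi$ bounded, centred and injective, $\theta\ne0$ small, and the law of $\varphi$ asymmetric. Injectivity excludes (a). The kernel has rank two, so in any splitting it depends on one factor only, which excludes (b). An automorphism preserving it sends $\varphi$ to $\pm\varphi$, which excludes (c). This one bivariate law therefore generates every positive copula density in every dimension.

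From now on $\Upsilon$ is a system generated by regular distributions. We assume that some generator is not a product measure, since otherwise a constant $\xi$ proves the theorem.

## 3 OBSERVABLES

A tuple is *admissible* if its law lies in $\Upsilon$. An *extension* of $U$ is an admissible tuple containing it. By K2, any two extensions can be joined into one. To *regress* a function on $U$ is to take its conditional expectation given $U$. The letter $N$ denotes an independent standard normal vector, and $\operatorname{Cov}(f,g)=\mathbb E[(f-\mathbb Ef)(g-\mathbb Eg)^{\top}]$.

### 3.1 RESAMPLING

Let $U=(C,A)$, and let $Z$ be a random element jointly distributed with $U$. *Resampling $A$ given $(C,Z)$* means drawing $A'$ from the conditional law of $A$ given $(C,Z)$, conditionally independently of $A$. This is a conditional product followed by a projection.

For compatible pairs, in total variation norm,
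$$\|P\otimes Q-P'\otimes Q'\|\le\|P-P'\|+2\|Q-Q'\|.\tag{1}$$
Indeed, write the products as $P\kappa$ and $P'\kappa'$, where $\kappa,\kappa'$ are the conditional laws given $C$ under $Q,Q'$. Then $\|P\kappa-P\kappa'\|=\|Q^C\kappa-Q^C\kappa'\|\le2\|Q-Q'\|$, and $\|P\kappa'-P'\kappa'\|=\|P-P'\|$. Hence the law of $(C,A,A')$ depends continuously on that of $(U,Z)$.

The next two lemmas are proved in Appendix A. The second is a form of local asymptotic normality (Le Cam 1986).

**Lemma 3.1** *Let $f,g$ be vector functions of $U$ with all moments finite, and let $\mathcal C\subseteq\sigma(U)$ be a $\sigma$-algebra. As $t\to0$, in $L^2$,*
$$\mathbb E\big[\mathbb E[f\mid\mathcal C,\sqrt t\,g+N]\,\big|\,U\big]=\mathbb E[f\mid\mathcal C]+t\operatorname{Cov}(f,g\mid\mathcal C)\big(g-\mathbb E[g\mid\mathcal C]\big)+o(t).$$

**Lemma 3.2** *Let $U$ have law $P$. Let $\varphi$ be a vector of centred orthonormal functions on $\mathbf X$, and let $\varepsilon_m\downarrow0$. Let $r_m$ and $\ell_m(u,\cdot)$ be probability densities on $\mathbf X$ such that $\frac13\le r_m\le3$, $r_m\to1$ in $L^2(\mu)$ and, for almost every $u$,*
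$$\ell_m(u,\cdot)=r_m+\varepsilon_m\big(g(u)\cdot\varphi+o(1)\big)\quad\text{in }L^2(\mu).\tag{2}$$
*Let $O_m$ be a sample of size $\lfloor\varepsilon_m^{-2}\rfloor$ from $r_m$, and let $L_m(u)$ be the likelihood ratio of $\ell_m(u,\cdot)$ against $r_m$ on this sample. Then the $O_m$ and a standard normal vector $Z$ can be placed on one probability space $(\Theta,\Lambda)$ so that*
$$L_m(u)\to L(u)=\exp\big(g(u)\cdot Z-\tfrac12|g(u)|^2\big)\quad\text{in }L^1(P\times\Lambda).$$

Under $L_m\cdot(P\times\Lambda)$, the sample $O_m$ is drawn from $\ell_m(U,\cdot)$ and carries all the information in $\Theta$ about $U$. Under $L\cdot(P\times\Lambda)$ this information is carried by $Z$, which has the form $g(U)+N$. By (1), resampling given such a sample therefore converges in total variation to resampling given $g(U)+N$.

### 3.2 PROBES

Suppose $(X,A)$ is admissible and regular at $X$, and $X$ is not independent of $A$. Resampling $X$ given $A$ produces an admissible pair with a symmetric density $k>0$. By Jensen's inequality, $k\in L^p(\mu^2)$.

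The integral operator $K$ with kernel $k$ is positive semi-definite and Hilbert–Schmidt. Its power $K^m$ has a kernel $k_m$, the density of the end points of an admissible Markov chain. Since $k>0$, the largest eigenvalue $\lambda$ of $K$ on centred functions lies in $(0,1)$. A *probe* is a vector $\varphi$ whose coordinates form an orthonormal basis of the corresponding eigenspace.

The operator $K$ maps $L^2$ into $L^p$ and $L^\infty$ into itself. By interpolation it maps $L^q$ into $L^{qp/2}$ for $q\ge2$. So some power of $K$ maps $L^2$ into any prescribed $L^q$, $q<\infty$. In particular, eigenfunctions with non-zero eigenvalue have all moments finite.

For a probe $\varphi$ and admissible $U$, consider the functions $c\,\mathbb E[\varphi(Y)\mid U]$, where $c\ge0$ and $Y$ is a variable in an extension of $U$. Let $W_\varphi(U)$ consist of their $L^2$ limits that have all moments finite. If $U^+$ extends $U$, then $W_\varphi(U)\subseteq W_\varphi(U^+)$, and regression on $U$ maps $W_\varphi(U^+)$ into $W_\varphi(U)$.

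An *observable* on $U$ is a concatenation of finitely many elements of the sets $W_\varphi(U)$, possibly for different probes.

**Lemma 3.3** *Let $g$ be an observable on $U=(C,A)$, and resample $A$ given $(C,g(U)+N)$. Then $(C,A,A')$ is admissible.*

**Proof:** First let $g=c\,\mathbb E[\varphi(Y)\mid U]$ with $c>0$. Attach a new variable to $Y$ through $k_m$. By the spectral expansion, its conditional density given $U=u$ is
$$\mathbb E[k_m(Y,\cdot)\mid U=u]=1+\lambda^m\big(\mathbb E[\varphi(Y)\mid U=u]\cdot\varphi+o(1)\big).$$
The error tends to zero geometrically in mean square, hence in $L^2(\mu)$ for almost every $u$. This is (2) with $r_m=1$ and $\varepsilon_m=\lambda^m/c$.

Let $O_m$ consist of $\lfloor\varepsilon_m^{-2}\rfloor$ copies of the new variable, conditionally independent given $U$. By K1 and K2, resampling given $(C,O_m)$ is admissible. The limit is positive, so K3 applies.

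For a concatenation, run these constructions independently. For $L^2$ limits, use (1) again. □

Apply $f\in W_\varphi(U)$ to the resampled tuple $(C,A')$, regress on $U$, and use Lemma 3.1. For every observable $g$ this gives
$$f\in W_\varphi(U),\ \ \mathbb E[f\mid C]=0\quad\Longrightarrow\quad\operatorname{Cov}(f,g\mid C)\big(g-\mathbb E[g\mid C]\big)\in W_\varphi(U).\tag{3}$$
Apart from finiteness of its moments, the only property of $g$ used here is that resampling given $(C,\sqrt t\,g+N)$ is admissible for all $t>0$.

### 3.3 LINEARITY AND SUFFICIENCY

**Proposition 3.1** *$W_\varphi(U)$ is a linear space.*

**Proof:** Write $y_a=\varphi(Y_a)$.

*Independent sums.* Let $a,b>0$, and let $(Y_1,Y_2)$ have density $k_m$, so that $\operatorname{Cov}(y_1,y_2)=\lambda^mI$. Apply (3) with $C$ empty, $f=y_1$ and $g=(\sqrt a\,y_1,\sqrt{b\lambda^{-m}}\,y_2)$. It shows that $ay_1+by_2$ is an observable.

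Resampling given $\sqrt t(ay_1+by_2)+N$ is therefore admissible. Letting $m\to\infty$, by (1) and K3 it is also admissible when $Y_1,Y_2$ are independent. Now (3), with $f=y_1$, gives $ay_1+by_2\in W_\varphi(Y_1,Y_2)$ for an independent pair.

*Arbitrary sums.* Let $Y_1,Y_2$ lie in an extension of $U$, and let $Y_0$ be independent of that extension. Apply (3) with $f=y_0$ and $g=(ay_1+y_0,\,by_2+y_0)$. The result is $ay_1+by_2+2y_0$. Regressing on $U$ shows that $W_\varphi(U)$ is closed under addition.

*Negation.* Let $Y_1,Y_2,Y_3$ be independent. Let $C=(Y_1',Y_2')$ be obtained by resampling $(Y_1,Y_2)$ given $\sqrt t(y_1+y_2)+N$. Apply (3) with $f=y_3$ and $g=y_1+y_3$, and regress on $Y_2$. We obtain
$$w=-\mathbb E\big[\mathbb E[y_1\mid C]\,\big|\,Y_2\big]\in W_\varphi(Y_2).$$
By Lemma 3.1, both $\mathbb E[y_1\mid C]$ and $\mathbb E[y_2\mid C]$ equal $t(y_1'+y_2')+o(t)$. Hence $\operatorname{Cov}(w,y_2)=-2t^2I+o(t^2)$.

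By (3), $\operatorname{Cov}(w,y_2)y_2\in W_\varphi(Y_2)$. Dividing by $2t^2$ and letting $t\to0$ gives $-y_2\in W_\varphi(Y_2)$. Regression then gives closure under negation for every $U$. □

Choose probes $\varphi_1,\varphi_2,\dots$ whose coordinates have the same closed span in $L^2(\mu)$ as those of all probes. Let $\varphi_i$ take values in the Euclidean space $V_i$, and put
$$\xi=(\varphi_i)_i:\mathbf X\to E=\prod_iV_i.$$
The following is proved in Appendix B.

**Proposition 3.2** *Every member of $\Upsilon$ satisfies S1.*

## 4 FACTORS AND SYMMETRIES

### 4.1 CONTROLS

Fix $V=V_1\oplus\dots\oplus V_r$, and put $W(U)=\bigoplus_{i\le r}W_{\varphi_i}(U)$. A *reference vector* is $\eta=(\varphi_1(Y_1),\dots,\varphi_r(Y_r))$, where the $Y_i$ are independent of each other and of all variables already introduced. It is centred and has covariance $I$.

A *control* on an admissible tuple $C$ is an $\operatorname{End}(V)$-valued function $M(C)$, with all moments finite, such that $M(C)\eta\in W(C,Y_1,\dots,Y_r)$. By regression and linearity, this is equivalent to
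$$M_{ii'}(C)\,\varphi_{i'}(Y)\in W_{\varphi_i}(C,Y)\quad\text{for all }i,i',$$
where $Y$ is independent of $C$. So the notion is consistent as $r$ increases, and the projections onto the $V_i$ are constant controls.

Controls form a linear space. They are preserved by extension of $C$, by regression, and by $L^2$ limits having all moments.

**Lemma 4.1**

*(i) If $U$ extends $C$ and $f,g\in W(U)$, then $\operatorname{Cov}(f,g\mid C)$ is a control.*

*(ii) Transposes and products of controls are controls.*

*(iii) If $M$ is a control, so is $(I+M^\top M)^{-1}$.*

**Proof:** For (i), replace $f$ by $f-\mathbb E[f\mid C]$. Apply (3) with $g+\eta$ and with $g-\eta$, and subtract.

For (ii), use $M^\top=\operatorname{Cov}(\eta,M\eta\mid C)$ and $MM'=\operatorname{Cov}(M\eta,M'^\top\eta\mid C)$.

For (iii), let $S_n=n^{-1/2}(\eta_1+\dots+\eta_n)$, with independent reference vectors. Resample their variables given $C$ and $Z=MS_n+N$, and regress the new value of $S_n$ on the original tuple. By (i), the conditional covariance of this regression with $S_n$ is a control. It equals
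$$\operatorname{Cov}\big(\mathbb E[S_n\mid C,Z]\,\big|\,C\big),$$
which lies between $0$ and $I$.

For fixed $M$ this matrix is $\int v_nv_n^\top/p_n\,dz$. Here $v_n(z)=\mathbb E[S_n\gamma(z-MS_n)]$, $p_n(z)=\mathbb E[\gamma(z-MS_n)]$, and $\gamma$ is the standard normal density. By the central limit theorem the integrand converges pointwise. It is dominated by $\mathbb E[|S_n|^2\gamma(z-MS_n)]$, which converges pointwise and in integral. So the matrix tends to its Gaussian value $I-(I+M^\top M)^{-1}$. □

### 4.2 THE FACTORS

Let $\mathfrak M\subseteq\operatorname{End}(V)$ be the span of the supports of the laws of all controls. Let $\mathfrak M_0$ be the corresponding span for controls of mean zero. Multiplying controls on independent tuples shows that $\mathfrak M$ is a unital algebra closed under transposition, and that $\mathfrak M_0$ is an ideal in it. Hence $\mathfrak M_0=(I-\pi_0)\mathfrak M$ for a central orthogonal projection $\pi_0$.

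The next argument combines two known ideas: constant conditional variances indicate normality (Bryc and Plucińska 1985), and the centre of a symmetric cubic form is commutative (Harrison 1975).

**Proposition 4.1** *There are mutually orthogonal non-zero projections $\pi_j$, with sum $I-\pi_0$, such that*
$$\mathfrak M_0=\bigoplus_j\operatorname{End}(\pi_jV).$$
*For any $f_1,\dots,f_n\in W(U)$, the vector $(\pi_0f_a)_a$ is Gaussian. It and the vectors $(\pi_jf_a)_a$ are mutually independent.*

**Proof:** Put $F=(f_1,\dots,f_n)$, and let $p$ be the smooth positive density of $Z=F+N$. Its logarithmic Hessian is
$$\mathcal H(z)=\nabla^2\log p(z)=\operatorname{Cov}(F\mid Z=z)-I.$$
We claim that the $V\times V$ blocks of $\mathcal H(z)$ lie in $\mathfrak M$, and that those of $\mathcal H(z)-\mathcal H(z')$ lie in $\mathfrak M_0$.

Suppose first that $F$ is a concatenation of multiples of regressions of probes, and take $O_m$ from the proof of Lemma 3.3. The blocks of $\operatorname{Cov}(F\mid O_m)$ are controls, so they have the two asserted properties almost surely. By Lemma 3.2, $\int hL_m\,dP\to\int hL\,dP$ in $L^1(\Lambda)$ for every integrable $h$; for unbounded $h$, truncate and use $\int L_m\,d\Lambda=1$. Thus $\operatorname{Cov}(F\mid O_m)\to\operatorname{Cov}(F\mid Z)$ in probability. The claim follows by continuity in $z$. It extends to all $F$, because $L^2$ convergence of $F$ gives pointwise convergence of $\mathcal H$.

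Let $\Delta$ commute with $\mathfrak M$. Acting diagonally on $V^n$, it commutes with every $\mathcal H(z)$. If $\Delta$ is an orthogonal projection, then $\log p$ is a sum of a function of $\Delta z$ and a function of $(I-\Delta)z$. So $\Delta F$ and $(I-\Delta)F$ are independent, as we see by dividing characteristic functions by that of $N$. If also $\Delta\mathcal H$ is constant, then $\Delta F$ is Gaussian. This applies to $\pi_0$.

Now suppose $\Delta^\top=-\Delta$. The symmetric third derivative $\tau$ of $\log p$ satisfies
$$\tau(\Delta x,y,z)=-\tau(x,\Delta y,z)=\tau(x,y,\Delta z)=-\tau(\Delta x,y,z),$$
so these quantities vanish. Let $\pi'$ be the projection onto the range of $\Delta$; it also commutes with $\mathfrak M$. Then $\pi'\mathcal H$ is constant, so $\pi'F$ is Gaussian for every choice of $U$ and $F$.

Take a control $M(C)$ of mean zero and independent reference vectors $\eta_k$. The pairs $(\pi'M\eta_k,\pi'\eta_k)$ are jointly Gaussian and uncorrelated, hence independent. So
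$$\frac1n\sum_{k\le n}(\pi'M\eta_k)(\pi'\eta_k)^\top$$
converges to a constant. Conditionally on $C$ it converges to $\pi'M(C)$. Hence $\pi'M=0$, and $\Delta$ vanishes on $(I-\pi_0)V$.

On $(I-\pi_0)V$, the commutant of $\mathfrak M$ therefore consists of symmetric matrices. It is consequently commutative, and is spanned by its minimal projections $\pi_j$. The double commutant theorem gives the form of $\mathfrak M_0$. Applying the independence statement to each $\pi_j$ in turn gives mutual independence. □

The algebras for $V$ are the compressions of those for any larger $V$. So these decompositions fit together as $r$ increases. We obtain projections $\pi_0$ and $\pi_j$, for $j$ in a countable set $J$, which preserve each $V_i$. Only finitely many of them are non-zero on a given $V_i$. Put
$$\Gamma=\pi_0\xi,\qquad B_j=\pi_j\xi,\qquad E_0=\pi_0E,\qquad E_j=\pi_jE.$$

Let $G$ consist of the elements of $\prod_iO(V_i)$ that commute with $\pi_0$, permute the $\pi_j$ by conjugation, and satisfy S3 for every member of $\Upsilon$. It is a closed subgroup, hence compact. By Propositions 3.2 and 4.1,
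$$\Upsilon\subseteq\Upsilon(\xi,G).\tag{4}$$

### 4.3 SCALAR CONTROLS

A *scalar control* on $C$ is a family $\alpha=(\alpha_j)_{j\in J}$ of real functions such that $\sum_j\alpha_j\pi_j$ is a control for every $V$.

**Proposition 4.2** *If $X,X'$ are independent, then for each $i$ the family*
$$\alpha_j=\langle\pi_j\varphi_i(X),\varphi_i(X')\rangle\tag{5}$$
*is a scalar control. A bounded Borel function of finitely many scalar controls on $C$ is again one.*

**Proof:** Let $\mathcal T$ be the space of four-linear forms $\tau$ on $V$ for which $\tau(\eta_1,\eta_2,\eta_3,\cdot)$ lies in $W$, the $\eta_k$ being independent reference vectors. Equivalently, $\tau(\eta_1,\eta_2,\cdot,\cdot)$ is a control. The first description is symmetric in the first three arguments. By Lemma 4.1(ii), the second is symmetric in the last two. So $\mathcal T$ is closed under all permutations of arguments.

For $\tau,\tau'\in\mathcal T$, take the covariance of $\tau(\eta_1,\eta_2,\eta_3,\cdot)$ and $\tau'(\eta_1,\eta_2,\eta_4,\cdot)$, given the variables of $\eta_3$ and $\eta_4$. By Lemma 4.1(i), the form
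$$\sum_{e,e'}\tau(e,e',x,y)\,\tau'(e,e',z,w)$$
belongs to $\mathcal T$, where $e,e'$ run through an orthonormal basis. Thus $\mathcal T$ is an algebra of operators on $V\otimes V\cong\operatorname{End}(V)$.

Let $M$ be a control of mean zero. The covariance of $M\eta_1$ and $M\eta_2$, given the variables of $\eta_1$ and $\eta_2$, is a control. So $\mathcal T$ contains the form $\mathbb E[\langle y,Mx\rangle\langle w,Mz\rangle]$, which is the covariance operator of the random matrix $M$.

A finite sum of such operators has range $\mathfrak M_0$. A suitable polynomial in this sum, without constant term, is the orthogonal projection onto $\mathfrak M_0$. By Proposition 4.1, that projection is the form
$$\sum_{j\in J}\langle\pi_jx,z\rangle\langle\pi_jy,w\rangle.$$
Permuting arguments, $\sum_j\langle\pi_j\eta_1,\eta_2\rangle\pi_j$ is a control. Regressing on the $i$th variables of $\eta_1$ and $\eta_2$ gives (5).

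The expected square of this control is $\sum_j\dim(\pi_jV)\pi_j$, and a polynomial in that matrix equals $I-\pi_0$. So constants are scalar controls. If $\alpha$ is a scalar control, Lemma 4.1 shows that $1/(1+\alpha^2)$ and $\alpha/(1+\alpha^2)$ are too. These bounded functions determine $\alpha$. Bounded scalar controls form an algebra closed under bounded pointwise limits, so the monotone class theorem gives the last assertion. □

We next recover the orbits of $G$ from an infinite sample, in the spirit of Lovász and Szegedy (2015).

**Proposition 4.3** *Let $\Omega=(X_1,X_2,\dots)$ be independent variables. Let $\alpha_j$ be uniformly bounded Borel functions on $E_j^{\mathbb N}$, with $\alpha_{gj}(gb)=\alpha_j(b)$ for all $g\in G$. Then there are scalar controls on finite subtuples of $\Omega$ that converge to $\alpha_j(B_j(\Omega))$ in $L^2$, for every $j$.*

**Proof:** We form a countable list $t$ of scalar controls, viewed as a function of $(j,\Omega)$. It contains the inner products (5) for all $i$ and all pairs of distinct variables of $\Omega$. It also contains
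$$\int\Phi\Big(\big(\langle\pi_j\varphi_i(u_a),\varphi_i(X_k)\rangle\big)_{a,i,k}\Big)\,P(du).\tag{6}$$
Here $P$ runs through a countable dense subset of $\Upsilon$, and $\Phi$ through a countable measure-determining class of bounded continuous functions of finitely many arguments. Each function (6) is a scalar control: take $U\sim P$ independent of $\Omega$, apply Proposition 4.2, and regress.

Restrict to the set of full measure on which, for all $i$ and $j$, the vectors $x_k=\pi_j\varphi_i(X_k)$ have empirical second moment tending to the identity of $\pi_jV_i$. Suppose $t(j,\omega)=t(j',\omega')$ on this set.

The corresponding sequences $x_k$ and $x_k'$ have equal inner products for distinct indices. They also have equal norms, because
$$|x_k|^2=\lim_n\frac1n\sum_{l\le n,\ l\neq k}\langle x_k,x_l\rangle^2.$$
Both sequences span their spaces. So there are surjective isometries $\pi_jV_i\to\pi_{j'}V_i$ taking $x_k$ to $x_k'$. Together they define a map $g:E_j\to E_{j'}$.

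Equality of the functions (6) says that $g$ carries the law of $(B_j(U_a))_a$ to that of $(B_{j'}(U_a))_a$. This holds for a dense set of admissible laws, hence for all. Extend $g$ by $g^{-1}$ on $E_{j'}$ if $j'\ne j$, and by the identity on the remaining factors. By S2, the extension belongs to $G$.

Thus $\alpha$ takes the same value at $(j,\omega)$ and $(j',\omega')$. A Borel function that is constant on the fibres of a Borel map between standard Borel spaces is a Borel function of that map, by Lusin's separation theorem (Kechris 1995). So $\alpha$ is a function of $t$.

Give $J$ strictly positive probability weights. The conditional expectations of $\alpha$ given initial segments of $t$ converge to $\alpha$, and by Proposition 4.2 they are scalar controls. □

### 4.4 THE NORMAL FACTOR

**Lemma 4.2** *If $Q\in\Upsilon(\xi,G)$, every matrix $\operatorname{Cov}_Q(\pi_0\varphi_i(X_a),\pi_0\varphi_{i'}(X_b))$ is a block of a constant control.*

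**Proof:** On the Hilbert space $\bigoplus_i\pi_0V_i$, consider the bounded operators all of whose blocks, extended by zero, are constant controls. They form a real von Neumann algebra $\mathfrak A$ containing the block projections.

Let $G_0$ be the group of orthogonal operators commuting with $\mathfrak A$. These are block diagonal. By Lemma 4.1(i) they commute with the covariances of $\Gamma$ under every member of $\Upsilon$. Extended by the identity on the $E_j$, they therefore belong to $G$.

The commutant of $\mathfrak A$ is generated by $G_0$: use spectral projections for its symmetric elements and exponentials for its skew ones. By S3, the matrices in the statement commute with $G_0$. The double commutant theorem puts them in $\mathfrak A$. □

## 5 REALIZATION

We now prove the reverse of (4). Fix $Q\in\Upsilon(\xi,G)$ on $\mathbf X^n$.

### 5.1 GAUSSIAN COORDINATES

Let $\Omega$ be a family of independent variables, consisting of one variable $X_0$ and three infinite sequences $H$, $D$ and $Y$. The sequence $H$ will fix a coordinate system, $D$ will supply randomness, and $Y$ will be used to read scalar controls.

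Call a sequence in $E_j$ *spanning* if its $i$th components span $\pi_jV_i$ for every $i$. Almost surely $B_j(H)$ is spanning.

Choose a representative $j$ in each $G$-orbit of $J$. The maps of $E_j$ onto itself induced by $G$ form a compact group, which acts freely on spanning sequences. Choose a Borel set of spanning sequences that meets each orbit of this group exactly once; such sets exist for continuous actions of compact groups on Polish spaces (Kechris 1995, §12).

For $j'$ in the orbit of $j$, there is a unique map $h_{j'}:E_j\to E_{j'}$, induced by $G$, such that $h_{j'}^{-1}B_{j'}(H)$ lies in the chosen set. Put
$$b_{j'}(X)=h_{j'}^{-1}B_{j'}(X),\qquad X\in\{X_0\}\cup D.$$
By S2 and S3, these variables are independent of one another, of $H$ and $Y$, and of the $\Gamma$-components. Each has the law of $B_j$. They also have the invariance required in Proposition 4.3.

Choose a Borel map $c_j:\mathbb R\to E_j$ sending the standard normal law to the law of $B_j$. Since $B_j$ is not constant, the sequence $b_{j'}(D)$ generates a non-atomic probability space. Using Borel functions of $b_{j'}(X_0)$ and $b_{j'}(D)$ that depend only on $j$, we can therefore construct standard normal variables $\zeta_0^{j'},\dots,\zeta_n^{j'}$ such that:

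- $c_j(\zeta_0^{j'})=b_{j'}(X_0)$;
- $(\zeta_1^{j'},\dots,\zeta_n^{j'})$ is independent of $\zeta_0^{j'}$;
- $(c_j(\zeta_a^{j'}))_{1\le a\le n}$ has the law that $(B_j(X_a))_a$ has under $Q$.

For the normal factor, fix a finite sum $V$, and let $\Gamma^V$ be the $V$-part of $\Gamma$. Put $\zeta_0^0=\Gamma^V(X_0)$. By Lemma 4.2, the covariance matrix of $(\Gamma^V(X_a))_a$ under $Q$ has constant controls as its entries. So does its square root $(S_{ab})$, which is a polynomial in it without constant term. With reference vectors $\eta_b$ made from distinct variables of $D$, put
$$\zeta_a^0=\sum_bS_{ab}\pi_0\eta_b,\qquad 1\le a\le n.$$
These vectors, and $\zeta_0^0$, are observables.

Write $\zeta_a=(\zeta_a^0,(\zeta_a^{j'})_{j'\in J})$ and $\xi^V=(\Gamma^V,(B_j)_j)$. Define
$$c(H,\zeta)=\Big(\zeta^0,\ \big(h_{j'}c_j(\zeta^{j'})\big)_{j'\in J}\Big).$$
For each $a\ge1$, the sequences $\zeta_a$ and $\zeta_0$ are independent, identically distributed and Gaussian, and they are independent of $(H,Y)$. Moreover $c(H,\zeta_0)=\xi^V(X_0)$. Since $Q$ satisfies S2 and S3,
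$$(c(H,\zeta_a))_{1\le a\le n}\ \text{ has the law of }(\xi^V(X_a))_a\text{ under }Q.\tag{7}$$

### 5.2 ROTATION

We now turn $\zeta_0$ slowly into $\zeta_a$. The device is that of steering a state by frequent measurements (Aharonov and Vardi 1980). Put
$$\zeta_{a,\theta}=\cos\theta\,\zeta_a+\sin\theta\,\zeta_0,\qquad\mathcal A_{a,\theta}=\sigma\big(\xi(H),\xi(Y),\zeta_{a,\theta}\big).$$

This $\sigma$-algebra is generated by countably many $L^2$ limits of observables on finite subtuples of $\Omega$. For $\xi(H)$, $\xi(Y)$ and $\zeta^0_{a,\theta}$ that is immediate. For the rest, apply Proposition 4.3 on $(X_0,H,D)$ to $\alpha_j=\arctan\zeta^j_{a,\theta}$. The functions $\sum_j\alpha_j\pi_j\varphi_i(Y_k)$ are then such limits. Together with $\xi(Y)$ they determine every $\alpha_j$, since almost surely some $\pi_j\varphi_i(Y_k)$ is non-zero.

Observe more and more of these generators, with increasing precision. Martingale convergence and (1) show that $\mathbb E[\,\cdot\mid\mathcal A_{a,\theta}]$ is a strong limit of operators of the form
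$$f\mapsto\mathbb E\big[\mathbb E[f\mid g+N]\,\big|\,\Omega\big],\tag{8}$$
with $g$ an observable on a finite subtuple.

For an integer $L$, put $\theta_l=l\pi/2L$ and
$$T_a=\mathbb E[\,\cdot\mid\mathcal A_{a,\theta_0}]\circ\mathbb E[\,\cdot\mid\mathcal A_{a,\theta_1}]\circ\dots\circ\mathbb E[\,\cdot\mid\mathcal A_{a,\theta_L}].$$
Replace each factor by an approximation (8). Starting from $\Omega$, run the $n$ resulting chains of resamplings conditionally independently, and keep the final value of $X_0$ in each. Only finitely many variables are involved, so Lemma 3.3 and K2 show that this $n$-tuple is admissible. For bounded functions $f_a$ of $\xi^V$, its expectations of $\prod_af_a$ approach $\mathbb E\prod_aT_af_a(X_0)$.

Now $f_a(X_0)$ is a function of $c(H,\zeta_0)$, and $\zeta_0=\zeta_{a,\theta_L}$. Each successive conditioning applies, with $H$ fixed, the Ornstein–Uhlenbeck operator with correlation $\cos(\pi/2L)$. Their composite has correlation $\cos^L(\pi/2L)$, which tends to $1$. Hence
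$$T_af_a(X_0)\to f_a(c(H,\zeta_a))\quad\text{in }L^2.$$

Use (7), let $V$ increase, and recall that all one-dimensional marginals are fixed. We obtain $P_s\in\Upsilon$ such that
$$\int\prod_af_a\,dP_s\to\int\prod_af_a\,dQ\quad\text{for all bounded }\xi\text{-measurable }f_a.\tag{9}$$

### 5.3 SMOOTHING

Let $R$ be the kernel that resamples one variable given a noisy observation of finitely many probes $\varphi_i$. Its density $r(x,x')$ is positive and $\xi$-measurable in each argument. Applying $R$ to every variable of $P_s$ gives $R^{\otimes n}P_s\in\Upsilon$.

Approximate $r$ in $L^1(\mu^2)$ by its average $r'$ over the rectangles of a finite $\xi$-measurable partition. This defines a kernel $R'$. For every distribution $P$,
$$\|R^{\otimes n}P-R'^{\otimes n}P\|\le n\|r-r'\|_1.$$
By (9), $R'^{\otimes n}P_s\to R'^{\otimes n}Q$ in total variation. Hence $R^{\otimes n}P_s\to R^{\otimes n}Q$. The limit is positive, so it lies in $\Upsilon$.

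Finally, let the number of probes and the precision increase. Then $R\to\mathbb E[\,\cdot\mid\xi]$ strongly in $L^1(\mu)$. Since $Q$ satisfies S1, $R^{\otimes n}Q\to Q$ in total variation. By K3, $Q\in\Upsilon$. With (4), this proves Theorem 2.1. □

## 6 CONCLUSION

For positive distributions with a common marginal and regular generators, the frameworks closed under conditional products and limits are exactly described by sufficiency, independent factors, normality and symmetry. A proper subfamily defined by any further condition, such as a sign constraint on correlations, cannot be both closed and regularly generated unless that condition reduces to these four.

The hypotheses leave several questions open.

1. Regularity gives a leading eigenspace with all moments finite. Generators that fail it, such as tail-dependent copulas, are not covered.
2. Without positivity there are further closed families, for example the uniform distributions on binary linear codes with no identically zero coordinate. We have not classified these.
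3. Generation here allows limits and conditional products to alternate. We give no bound on the number of products needed to reach a given accuracy.

## A PROOFS OF LEMMAS 3.1 AND 3.2

**Proof of Lemma 3.1:** Let $Z_t=tg+\beta_t$, with $\beta$ an independent Brownian motion. Let $\mathcal F_t$ be generated by $\mathcal C$ and the path up to time $t$. By Bayes's formula, conditioning a function of $U$ on $\mathcal F_t$ is the same as conditioning on $\mathcal C$ and $Z_t/\sqrt t$, which has the form $\sqrt t\,g+N$.

The filtering equation for a constant signal (Fujisaki, Kallianpur and Kunita 1972) states that
$$d\,\mathbb E[f\mid\mathcal F_t]=\operatorname{Cov}(f,g\mid\mathcal F_t)\big((g-\mathbb E[g\mid\mathcal F_t])\,dt+d\beta_t\big).$$
The stochastic integral is square integrable and has mean zero given $U$. So the left side in the lemma equals
$$\mathbb E[f\mid\mathcal C]+\int_0^t\mathbb E\big[\operatorname{Cov}(f,g\mid\mathcal F_s)(g-\mathbb E[g\mid\mathcal F_s])\,\big|\,U\big]\,ds.$$

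As $s\to0$, Bayes's formula gives $\mathbb E[h\mid\mathcal F_s]\to\mathbb E[h\mid\mathcal C]$ in probability, for each integrable $h(U)$. If $h$ has all moments, the convergence holds in every $L^q$, $q<\infty$. The integrand thus converges in $L^2$ to the asserted coefficient. □

**Proof of Lemma 3.2:** Put $h_m=(\ell_m(u,\cdot)-r_m)/(\varepsilon_mr_m)$. It has mean zero under $r_m\mu$, and for almost every $u$ it converges to $g(u)\cdot\varphi$ in $L^2(\mu)$. Let $O_m=(O^k)_k$, and set
$$S_m=\varepsilon_m\sum_k\Big(\varphi(O^k)-\int\varphi\,r_m\,d\mu\Big).$$
By Lindeberg's theorem, $S_m$ converges in law to a standard normal vector $Z$. By Skorokhod's representation, the samples can be coupled so that $S_m\to Z$ almost surely.

Fix $u$. A variance computation gives $\varepsilon_m\sum_kh_m(O^k)-g(u)\cdot S_m\to0$ in $L^2$. Uniform integrability of $h_m^2$ gives, in probability,
$$\varepsilon_m^2\sum_kh_m(O^k)^2\to|g(u)|^2,\qquad\max_k\varepsilon_m|h_m(O^k)|\to0.$$
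Expanding $\sum_k\log(1+\varepsilon_mh_m(O^k))$ shows that $L_m(u)\to L(u)$ in probability. All these functions have integral one, so Scheffé's lemma gives convergence in $L^1$. □

## B PROOF OF PROPOSITION 3.2

The positive distributions satisfying S1 form a system, so it suffices to treat a regular generator. Fix one of its variables. If that variable is independent of the rest, the density does not depend on it. Otherwise, construct $K$ as in §3.2.

The singular value expansion of the density involves that variable only through eigenfunctions of $K$ with non-zero eigenvalues. It is therefore enough to prove that these are all $\xi$-measurable.

Suppose not. Let $\lambda$ now be the largest eigenvalue whose eigenspace is not $\xi$-measurable, and let $\psi$ be an orthonormal basis of that eigenspace. Let $\lambda_1<1$ be the largest eigenvalue on centred functions. We shall construct a probe that is not $\xi$-measurable, contrary to the choice of $\xi$.

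**The construction.** Take a chain $X_1,Y,X_2$ with density $k_m(x_1,y)k_m(x_2,y)$. For a small fixed $t>0$, let $O_m$ consist of $\lfloor t\lambda^{-2m}\rfloor$ copies of $Y$, conditionally independent given $(X_1,X_2)$. Resample $(X_1,X_2)$ given
$$\mathcal O_m=\sigma(O_m,\xi(X_1),\xi(X_2)),$$
obtaining $(X_1',X_2')$. Attach $X_3$ to $X_2'$ through $k$. Write $T_mf=\mathbb E[f(X_2')\mid X_1]$, so that the pair $(X_1,X_3)$ has operator $T_mK$.

This pair is admissible. To see this, replace $\xi(X_1),\xi(X_2)$ by noisy observations of finitely many probes. Lemma 3.3 then gives admissible pairs. As the observations improve, their operators converge strongly to $T_m$. After composition with $K$ they converge in Hilbert–Schmidt norm, so the densities converge in $L^2$. The limiting density $\mathbb E[k(X_2',x_3)\mid X_1=x_1]$ is positive, and K3 applies. By Jensen's inequality it lies in $L^p$, so the pair is also regular.

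**An upper bound.** If $f$ is centred and $\xi$-measurable, then $f(X_1)=f(X_1')$. Hence $T_m^*f=K^{2m}f$, and
$$\|(T_mK)^*f\|\le\lambda_1^{2m}\|f\|.\tag{10}$$

**A lower bound.** For almost every $x$,
$$k_m(x,\cdot)=a_m(x,\cdot)+\lambda^m\big(\psi(x)\cdot\psi+o(1)\big)\quad\text{in }L^4(\mu).$$
Here $a_m$ is the finite part of the spectral expansion with eigenvalues greater than $\lambda$, including the constant term. The error estimate holds in $L^4$ because a fixed power of $K$ maps $L^2$ into $L^4$. By the choice of $\lambda$, $a_m$ depends on $x$ only through $\xi(x)$.

The product $A_m=a_m(x_1,\cdot)a_m(x_2,\cdot)$ equals $1+O(\lambda_1^m)$ in every $L^q$, $q<\infty$. Truncating it to the interval $[\frac12,\frac32]$ therefore changes it, in $L^2$, by $O(\lambda_1^{mq})$ for every $q$, and so by $o(\lambda^m)$. Let $r_m$ be the truncated function, normalized to have integral one.

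Since $\psi$ is centred, the conditional density of $Y$ given $(x_1,x_2)$ is
$$r_m+\lambda^m\big((\psi(x_1)+\psi(x_2))\cdot\psi+o(1)\big)\quad\text{in }L^2(\mu).$$
Here $r_m$ depends on $(x_1,x_2)$ only through $(\xi(x_1),\xi(x_2))$.

The law of $(X_1,X_2)$ converges in total variation to $\mu^2$. By (1), replacing it by $\mu^2$ changes the law of the resampled tuple by $o(1)$. After this replacement, apply Lemma 3.2 conditionally on $(\xi(X_1),\xi(X_2))$, with $\varepsilon_m=\lambda^m/\sqrt t$. As $\psi$ has all moments, we obtain
$$\mathbb E[\psi(X_1)\cdot\psi(X_2')]\to\mathbb E\big[\mathbb E[\psi(X_1)\mid\mathcal O]\cdot\mathbb E[\psi(X_2)\mid\mathcal O]\big].$$
On the right, $X_1$ and $X_2$ are independent, and
$$\mathcal O=\sigma\big(\xi(X_1),\ \xi(X_2),\ \sqrt t(\psi(X_1)+\psi(X_2))+N\big).$$

By Lemma 3.1 the limit is $t\operatorname{tr}(\Sigma^2)+o(t)$, where $\Sigma=\mathbb E\operatorname{Cov}(\psi\mid\xi)$. This matrix is non-zero, because $\psi$ is not $\xi$-measurable. Fix $t$ so that the limit is positive. Since $K\psi=\lambda\psi$, the norm of $T_mK$ on centred functions stays bounded away from zero as $m\to\infty$.

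For large $m$ this norm exceeds $\lambda_1^{2m}$. By (10), the leading centred eigenfunctions of $(T_mK)(T_mK)^*$ are then not $\xi$-measurable. But they form a probe of the admissible regular pair $(X_1,X_3)$, which is the required contradiction. □

## References

Y. Aharonov and M. Vardi (1980). Meaning of an individual "Feynman path". *Phys. Rev. D* **21**, 2235–2240.

S. Andersson (1975). Invariant normal models. *Ann. Statist.* **3**, 132–154.

V. Bloch and T. Fritz (2026). Naturality characterizes product measures and relative product measures. arXiv:2609.15909.

T. Boege, J. H. Bolt and M. Studený (2024). Self-adhesivity in lattices of abstract conditional independence models. arXiv:2402.14053.

W. Bryc and A. Plucińska (1985). A characterization of infinite Gaussian sequences by conditional moments. *Sankhyā A* **47**, 166–173.

A. A. Bulatov, M. Dyer, L. A. Goldberg, M. Jerrum and C. McQuillan (2013). The expressibility of functions on the Boolean domain, with applications to counting CSPs. *J. ACM* **60**, article 32.

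W. F. Darsow, B. Nguyen and E. T. Olsen (1992). Copulas and Markov processes. *Illinois J. Math.* **36**, 600–642.

A. P. Dawid and S. L. Lauritzen (1993). Hyper Markov laws in the statistical analysis of decomposable graphical models. *Ann. Statist.* **21**, 1272–1317.

A. P. Dawid and M. Studený (1999). Conditional products: an alternative approach to conditional independence. In *Artificial Intelligence and Statistics 99*, Morgan Kaufmann.

A. Faul, D. Ginsbourger and B. Spycher (2024). Easy conditioning far beyond Gaussian. arXiv:2409.16003.

C. Flori and T. Fritz (2016). Compositories and gleaves. *Theory Appl. Categ.* **31**, 928–988.

T. Fritz (2020). A synthetic approach to Markov kernels, conditional independence and theorems on sufficient statistics. *Adv. Math.* **370**, 107239.

M. Fujisaki, G. Kallianpur and H. Kunita (1972). Stochastic differential equations for the non linear filtering problem. *Osaka J. Math.* **9**, 19–40.

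D. K. Harrison (1975). A Grothendieck ring of higher degree forms. *J. Algebra* **35**, 123–138.

A. S. Kechris (1995). *Classical Descriptive Set Theory*. Springer.

M. Krasner (1938). Une généralisation de la notion de corps. *J. Math. Pures Appl.* **17**, 367–385.

L. Le Cam (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.

S. Lloyd and S. L. Braunstein (1999). Quantum computation over continuous variables. *Phys. Rev. Lett.* **82**, 1784–1787.

L. Lovász and B. Szegedy (2015). The automorphism group of a graphon. *J. Algebra* **421**, 136–166.

A. Schrijver (2008). Tensor subalgebras and first fundamental theorems in invariant theory. *J. Algebra* **319**, 1305–1319.

Z. Zhang and R. W. Yeung (1998). On characterization of entropy function via information inequalities. *IEEE Trans. Inform. Theory* **44**, 1440–1452.
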